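# Condensation at positive temperature in variable-mass optimal transport with quadratic cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** The statistical physics approach to optimal transport (OT) puts a Gibbs measure on transport plans and recovers the optimum by cooling to zero temperature. We show that a phase transition can occur on the way. We consider two independent samples of $N$ points, drawn from bounded densities on the flat torus or with compact support in $\mathbb R^d$. The cost is the squared distance, the inverse temperature is $N^2/T$, and the masses are either fixed and equal or variable with a quadratic penalty. As $N\to\infty$, a typical plan is diffuse at every $T>0$ if $d\le2$. If $d\ge3$, it is diffuse at large $T$, but at small $T$ a fraction $1-O(T)$ of its mass condenses on fewer than $2N$ of its $N^2$ entries. Up to a vanishing mass, this condensate lies on a forest, has no thermal fluctuations, and is the exact unregularized optimal plan between its own marginals. For uniform densities on the torus with $d\ge3$, the condensed fraction is $1-T/T_c$ below an explicit $T_c$. At every fixed $T<T_c$, the large entries of a single plan then contain all but $o(N)$ pairs of an asymptotically optimal assignment, although the plan itself costs of order $N^{2/d}$ times the optimum. These results concern the exact Gibbs measure. They also hold for the saddle point plan of the variable-mass problem.

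## I. INTRODUCTION

### A. Optimal transport at finite temperature

Koehl, Delarue, and Orland proposed to solve the balanced [1] and variable-mass [2] OT problems by treating a transport plan as the state of a physical system. They replace the partition function by a saddle point approximation, and show that the resulting energy decreases to the optimal cost as the system is cooled. For the assignment problem, a related annealing scheme computes exact solutions [3].

These works concern the end point of the cooling. They do not describe the states visited on the way. A hot plan spreads its mass over all pairs of points, whereas an optimal plan is sparse. How does a large system pass from one to the other, and how cold must it be before the optimal structure can be read from it?

### B. Dense and sparse plans

Buffa *et al.* [4] studied a maximum entropy version of this ensemble numerically. They observed a dense-to-sparse change, measured by the mass of the heaviest spanning tree. Piombo *et al.* [5] developed a mean-field theory for independent costs. They found an analytic free energy, and therefore a crossover rather than a transition.

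On the mathematical side, Terjék and González-Sánchez [6] established duality for OT regularized by divergences that are not superlinear. They showed that any singular part of the optimal coupling lies on a cyclically monotone set. In the balanced case, the limit equations of our Theorem 1 are an instance of theirs. Uniformly distributed plans, with no cost, have been compared with matrices of independent entries [7,8]. For contingency tables with specially chosen margins, a transition that produces large entries is known [9].

### C. Our contribution

We analyze the exact Gibbs measure for random points and the squared distance cost. Under the assumptions of Sec. II, we prove the following.

1. Condensation occurs at positive temperature if and only if $d\ge3$. The densities need only be bounded (Theorem 1).
2. For $d\ge3$, the condensate is a frozen, exactly optimal plan on a forest (Theorem 2).
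3. For uniform densities on the torus and $d\ge3$, the critical temperature is explicit, and below it the condensate yields an asymptotically optimal assignment (Theorem 3).

The threshold $d\ge3$ has the same origin as in the ideal Bose gas and the spherical model [10], namely the convergence of $\int|w|^{-2}dw$ at the origin. Most of our work concerns the scale of individual points, which the limit equations do not resolve.

Three ideas are borrowed. The comparison with independent exponential variables follows [7,8]. The control of nearly tight pairs uses Minty's change of variables, as in [11]. Our two sum rules come from averaging a second derivative over the disorder, a familiar device for random field models [12].

Section II defines the model and states the general theorems. Section III solves the uniform case, and Sec. IV treats the saddle point plan. All proofs are in the Appendixes.

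## II. THE GIBBS MEASURE AND ITS CONDENSATE

### A. The model

Let $\mathbb T=\mathbb R^d/\mathbb Z^d$. Let $w(x,y)\in[-\frac12,\frac12)^d$ represent $y-x$, and set $c(x,y)=|w(x,y)|^2$. Let $\mu,\nu$ be probability measures on $\mathbb T$ with densities at most $M$. Compactly supported densities in $\mathbb R^d$ are included, by rescaling their supports into a cube of side less than $1/2$.

Draw independent points $x_1,x_2,\dots$ from $\mu$ and $y_1,y_2,\dots$ from $\nu$, and keep the first $N$ of each. For an entry $e=(k,l)$, write $w_e=w(x_k,y_l)$ and $C_e=|w_e|^2$. A *line* $v$ is a row or a column, that is, a vertex of the complete bipartite graph. The sum of a matrix $G$ over $v$ is $m_v(G)$. We write $C\cdot G=\sum_eC_eG_e$ and $\|G\|=\sum_e|G_e|$, and we identify $G$ with the measure $\sum G_{kl}\delta_{(x_k,y_l)}$.

For $0<\tau<\infty$, the state space $\mathcal P$ consists of the nonnegative matrices of total mass 1, and the energy is

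$$U(G)=C\cdot G+\tau N\sum_v\big(m_v(G)-1/N\big)^2. \tag{1}$$

Up to a constant, this is Eq. (18) of [2] with $\alpha_1=\alpha_2=\tau N$. The value $\tau=\infty$ denotes the balanced problem, in which $\mathcal P$ is restricted by $m_v(G)=1/N$ and $U=C\cdot G$.

The Gibbs measure has density proportional to $\exp(-\beta U)$ on $\mathcal P$, and $\langle\cdot\rangle$ denotes its average. As there are $N^2$ degrees of freedom, we set

$$\beta=N^2/T,\qquad T>0\text{ fixed}. \tag{2}$$

From now on, $G$ is a sample of this measure. Limits and $o(\cdot)$ terms are in probability as $N\to\infty$, and "w.h.p." means with probability tending to 1. Constants in $\lesssim$ and $O(\cdot)$ may depend on $d,T,\tau,M$.

Fix any threshold $t_N$ with

$$N^2t_N\to\infty,\qquad Nt_N\to0.$$

An entry is *heavy* if $G_e\ge t_N$. The matrix $G^>$ keeps the heavy entries of $G$ and sets the others to zero.

### B. A reference plan

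Let $\Gamma$ minimize $U(G)-\beta^{-1}\sum_e\ln G_e$ on $\mathcal P$. The next two properties hold for every configuration of the points.

*Property 1.* There are numbers $f_k,g_l$ such that

$$\Gamma_{kl}=\frac{T}{N^2s_{kl}},\qquad s_{kl}=C_{kl}-f_k-g_l>0,\qquad Nm_k(\Gamma)=1-\frac{f_k-\bar f}{2\tau}, \tag{3}$$

where $\bar f$ is the mean of the $f_k$. Moreover,

$$|f_k-f_{k'}|\le\max_l|C_{kl}-C_{k'l}|,\qquad |s_e-T|\le 3d/4,\qquad m_v(\Gamma)\lesssim1/N.$$

The same relations hold for $g$ and the columns. We call $s_e$ the *slack* of $e$.

*Property 2.* (i) We have $\sum_vm_v(G-\Gamma)^2\lesssim N^{-2}\ln N$, both in Gibbs mean and with Gibbs probability at least $1-\exp(-N)$.

(ii) Let $\mathcal A$ be a finite family of arrays $a$ with $(|a_e|+a_e^2)\Gamma_e\le\gamma$ for all $e$. For $0<\delta\le1$, the Gibbs probability that $|a\cdot(G-\Gamma)|>\delta$ for some $a\in\mathcal A$ is at most

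$$|\mathcal A|\exp\big[-\delta^2/(4\gamma)+O(N\ln N)\big].$$

*Proof.* See Appendix A.

### C. The transition

Let $S=\operatorname{supp}\mu\times\operatorname{supp}\nu$, and let $\omega_d$ be the volume of the unit ball.

**Theorem 1.** Let $T>0$ and $0<\tau\le\infty$. There is a unique pair $(s,\pi)$ with the following properties. The function $s=c-f(x)-g(y)$ is nonnegative on $S$, with $f,g$ continuous. The probability measure $\pi$ on $S$ has the form

$$\pi=\frac Ts\,\mu\otimes\nu+\sigma,\qquad \sigma\ge0\text{ carried by }\{s=0\}. \tag{4}$$

Its marginals are $p\mu$ and $q\nu$, where $p=1-(f-\int f\,d\mu)/(2\tau)$ and $q=1-(g-\int g\,d\nu)/(2\tau)$.

The plan $G$ converges weakly to $\pi$. The measure $\sigma$ is the unique optimal plan between its marginals, and is induced by a map. Its mass $\theta$ behaves as follows.

(a) If $d\le2$, then $\theta=0$ and $\|G^>\|\to0$ for every $T$.

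(b) If $d\ge3$, then $\theta=0$ for $T>3d/4$, while for every $T$,

$$\theta\ge1-\frac d{d-2}\,(\omega_dM^2)^{2/d}\,T. \tag{5}$$

*Proof.* See Appendix B.

### D. Structure of the condensate

Weak convergence would allow $\sigma$ to arise from a thin, fluctuating band with many entries in each row. The next theorem excludes this. Define

$$\theta_1(x)=p(x)-\int\frac{T\,d\nu(y)}{s(x,y)},\qquad \theta_2(y)=q(y)-\int\frac{T\,d\mu(x)}{s(x,y)}.$$

**Theorem 2.** Let $d\ge3$, $T>0$, and $0<\tau\le\infty$. There is a set $F$ of entries, depending on the points but not on $G$ or $t_N$, with the following properties. Let $P$ be the restriction of $\langle G\rangle$ to $F$.

(a) $F$ is a forest. Every nonnegative matrix supported on $F$ is the unique cheapest nonnegative matrix with its row and column sums.

(b) $\|G^>-P\|\to0$.

(c) $P\to\sigma$ weakly, and

$$\sum_k\Big|m_k(P)-\frac{\theta_1(x_k)}N\Big|+\sum_l\Big|m_l(P)-\frac{\theta_2(y_l)}N\Big|\to0.$$

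*Proof.* See Appendixes C, D, and E.

Since $t_N$ is arbitrary, entries of size intermediate between $N^{-2}$ and $N^{-1}$ carry no mass in the limit. Two independent samples for the same points have the same heavy part, up to $o(1)$ in total variation. Theorems 1 and 2 also show that the mass of the heaviest spanning tree, the order parameter of [4], converges to $\theta$ in every dimension.

## III. A SOLVABLE CASE: UNIFORM POINTS

Let $\mu=\nu$ be uniform on $\mathbb T$, with $d\ge3$. Define

$$\frac1{T_c}=\int_{[-1/2,1/2]^d}\frac{dw}{|w|^2}. \tag{6}$$

For $d=3$, $T_c\approx0.130$. Set $\kappa(T)=0$ for $T\le T_c$. For $T>T_c$, let $\kappa(T)$ be the positive root of $\int T(|w|^2+\kappa)^{-1}dw=1$, with the same domain of integration.

An assignment is a permutation matrix divided by $N$. Let $W_N$ be the least cost of an assignment. It is of order $N^{-2/d}$.

**Theorem 3.** In this setting, for every $0<\tau\le\infty$:

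(a) $\theta=\max(0,1-T/T_c)$ and $U(G)\to T-\kappa(T)$. In particular, the limiting energy is not analytic at $T_c$.

(b) If $T<T_c$, then $C\cdot P=(\theta+o(1))W_N$.

(c) If $T<T_c$, there is an assignment of cost $(1+o(1))W_N$, all but $o(N)$ of whose pairs are heavy entries of $G$.

*Proof.* See Appendixes F and G.

Below $T_c$, the whole plan costs about $T$. Asymptotically, all of this is paid by the diffuse part. The condensate pays only the ground state cost per unit mass.

## IV. THE SADDLE POINT PLAN

For $\tau<\infty$, the algorithm of [2] computes the plan

$$G^{\rm MF}_{kl}=\phi\big(\beta[C_{kl}+\lambda_k+\lambda_l+\lambda_0]\big),\qquad \phi(t)=\frac1t-\frac1{\exp(t)-1}, \tag{7}$$

where $\lambda_v=2\tau Nm_v(G^{\rm MF})$ for each line, and $\lambda_0$ makes the total mass 1. We do not assume that this plan equals $\langle G\rangle$.

*Property 3.* The distance $\|G^{\rm MF}-\Gamma\|$ is exponentially small in $N$. Theorems 1–3 hold with $G^{\rm MF}$ in place of $G$, with the same forest $F$, and with $P$ replaced by the restriction of $\Gamma$ to $F$.

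*Proof.* See Appendix H.

For uniform points with $d\ge3$, the annealing can therefore be stopped at any fixed $T<T_c$. Thresholding the plan then gives a graph that contains all but $o(N)$ pairs of an asymptotically optimal assignment.

## V. DISCUSSION

In three or more dimensions, the diffuse part of a plan can hold only a mass of order $T$. The remainder is forced onto a sparse structure that behaves as if it were at zero temperature. Cooling thus produces a sparse, exactly optimal component well before the energy approaches its minimum.

The results have limits. For general densities, the condensate is optimal between its own marginals, which depend on $T$, and we do not show that $\theta$ is monotonic in $T$. Theorem 3 identifies the cost of the condensate. It does not show that its pairs are those of the exact optimal assignment, which would require an essential uniqueness statement like the one Aldous proved for independent costs [13]. We also do not show that $\langle G\rangle$ and $G^{\rm MF}$ agree entry by entry on $F$. Finally, Theorem 2 uses the quadratic cost throughout. The unsquared distance used in the experiments of [2] is not covered.

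## APPENDIX A: PROOF OF PROPERTIES 1 AND 2: THERMAL FLUCTUATIONS

*Property 1.* Equations (3) are the Lagrange conditions. Suppose that $f_k-f_{k'}>\max_l|C_{kl}-C_{k'l}|$. Then $s_{kl}<s_{k'l}$ for all $l$, so $m_k(\Gamma)>m_{k'}(\Gamma)$, which contradicts (3).

As $0\le C_e\le d/4$, both $f$ and $g$ have oscillation at most $d/4$. This bounds $Nm_v(\Gamma)$, and shows that $s$ has oscillation at most $3d/4$. Finally, $\|\Gamma\|=1$ gives $\min s_e\le T\le\max s_e$.

*Property 2.* Put $Q(D)=\tau N\sum_vm_v(D)^2$, with $Q=0$ if $\tau=\infty$. For $G\in\mathcal P$,

$$U(G)=U(\Gamma)+s\cdot(G-\Gamma)+Q(G-\Gamma). \tag{A1}$$

Let $Y_e$ be independent exponential variables with means $\Gamma_e$, and let $\rho$ be their joint density. By (A1), the Gibbs density is

$$Z^{-1}\rho(G)\exp[-\beta Q(G-\Gamma)].$$

We use as coordinates on $\mathcal P$ the entries outside a set $\mathcal B$. This set is a single entry if $\tau<\infty$, and the first row together with the first column if $\tau=\infty$. We claim that

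$$Z\ge\exp[-O(N\ln N)]. \tag{A2}$$

If $\tau=\infty$, let $V$ be the vector of all line sums of $Y$ but one. Then $Z$ is the density of $V$ at its mean. If $\tau<\infty$, let $V$ consist of $\|Y\|$ and the $2N$ line sums, each line sum being perturbed by an independent centered Gaussian of variance $\varsigma=1/(2\beta\tau N)$. The density of $V$ at its mean is then $(2\pi\varsigma)^{-N}Z$.

In both cases, $V$ is log-concave in dimension $n\le2N+1$, and $\mathbb E|V-\mathbb EV|^2\lesssim1$. It lies in a cube of side $O(1)$ with probability at least $1/2$, so its maximal density is at least $\exp[-O(N)]$. A log-concave density on $\mathbb R^n$ is, at its mean, at least $\exp(-n)$ times its maximum [14]. This proves (A2).

Now let $|t_e|\Gamma_e\le1/2$ for all $e$. Then $\mathbb E\exp[t_e(Y_e-\Gamma_e)]\le\exp(t_e^2\Gamma_e^2)$. The tilted law of $Y_e$ is exponential, with density $O(N^2)$. Bound the tilted densities on $\mathcal B$ by this value and integrate the others freely. With (A2), we obtain

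$$\big\langle\exp[t\cdot(G-\Gamma)+\beta Q(G-\Gamma)]\big\rangle\le\exp\Big[\sum_et_e^2\Gamma_e^2+O(N\ln N)\Big].$$

Taking $t=0$ gives (i), by the inequalities of Jensen and Markov. Taking $t=\pm\delta a/(2\gamma)$ gives (ii), since $\sum_e a_e^2\Gamma_e^2\le\gamma$. ∎

We will use two consequences of (i). Both hold in Gibbs mean and w.h.p.:

$$\max_vm_v(G)\lesssim\frac{\sqrt{\ln N}}N,\qquad \sum_v|m_v(G-\Gamma)|\lesssim\sqrt{\frac{\ln N}N}. \tag{A3}$$

## APPENDIX B: PROOF OF THEOREM 1: THE LIMIT AND THE CRITICAL DIMENSION

*Existence.* Almost surely, the empirical measures $\mu_N,\nu_N$ converge to $\mu,\nu$. Fix such a realization and normalize $\bar f=0$. By Property 1, the potentials extend to uniformly bounded, uniformly Lipschitz functions on $\mathbb T$. Along a subsequence, they converge uniformly to $f,g$, and $\Gamma$ converges weakly to some $\pi$.

By (3), $s\ge0$ on $S$, the marginals of $\pi$ are as stated, and $\pi=(T/s)\mu\otimes\nu$ on $\{s>0\}$. Also $\int T/(s+\delta)\,d\mu\,d\nu\le1$ for all $\delta>0$, so $\{s=0\}$ is $\mu\otimes\nu$-null. This gives (4).

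*Uniqueness.* For two solutions, the marginal conditions give

$$\int(s-s')\,d(\pi-\pi')=2\tau\Big[\int(p-p')^2d\mu+\int(q-q')^2d\nu\Big]\ge0,$$

where the right side is zero if $\tau=\infty$. By (4), the same integral equals

$$-T\int\frac{(s-s')^2}{ss'}\,d\mu\,d\nu-\int s'\,d\sigma-\int s\,d\sigma'.$$

Hence $s=s'$ on $S$. This determines $p$, $q$, and the marginals of $\sigma$, which are absolutely continuous. A measure carried by $\{s=0\}$ is optimal between its marginals. For the squared distance on a compact manifold and an absolutely continuous source, the optimal plan is unique and is induced by a map [15]. So $\sigma$ is determined.

The whole sequence therefore converges:

$$\Gamma\to\pi,\qquad \max_{k,l}|s_{kl}-s(x_k,y_l)|\to0,\qquad \max_k|Nm_k(\Gamma)-p(x_k)|\to0, \tag{B1}$$

and likewise for the columns.

*The Gibbs plan.* Apply Property 2(ii), with $\gamma=O(N^{-2})$, to continuous test functions that vanish near $\{s=0\}$. By the Borel–Cantelli lemma, every limit point of $G$ agrees with $\pi$ on $\{s>0\}$. By Property 2(i), it has the marginals of $\pi$. The uniqueness of $\sigma$ now gives $G\to\pi$.

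For fixed $\delta>0$, we also have

$$\sum_{s_e>\delta}G^>_e\to0. \tag{B2}$$

Indeed, there are at most $1/t_N=o(N^2)$ heavy entries. There are $\exp[o(N^2)]$ subsets of $\{s_e>\delta\}$ of at most this size, and each has $\Gamma$-mass at most $T/(\delta N^2t_N)\to0$. Property 2(ii), applied to their indicators, gives (B2).

*Part (a).* Suppose that $d\le2$ and $\sigma\ne0$. Define

$$\hat g(y)=\min_{x\in\operatorname{supp}\mu}[c(x,y)-f(x)],\qquad Y_0=\{y\in\operatorname{supp}\nu:\hat g(y)=g(y)\}.$$

The function $\hat g$ is semiconcave, and the second marginal of $\sigma$ is carried by $Y_0$. Since the marginals of $\sigma$ are absolutely continuous with respect to $\mu$ and $\nu$, we can choose $(x_0,y_0)$ with $s(x_0,y_0)=0$ such that:

- $\int d\nu(y)/s(x_0,y)<\infty$, by Fubini's theorem;
- $\hat g$ has a second-order expansion at $y_0$, by Alexandrov's theorem;
- $y_0$ is a Lebesgue point of the density of $\nu|_{Y_0}$, with a positive value.

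The function $u\mapsto|w(x_0,y_0)+u|^2-f(x_0)-\hat g(y_0+u)$ is nonnegative and vanishes at $u=0$. It is therefore $O(|u|^2)$. It bounds $s(x_0,y_0+u)$ from above when $y_0+u\in Y_0$. But $\int_{Y_0}|y-y_0|^{-2}d\nu=\infty$ for $d\le2$, a contradiction.

Thus $\theta=0$. The mass of $G$ on $\{s_e\le\delta\}$ is at most $\pi\{s\le2\delta\}+o(1)$. With (B2), letting $\delta\to0$ gives $\|G^>\|\to0$.

*Part (b).* If $T>3d/4$, then $s>0$ by Property 1, so $\theta=0$.

For (5), take two pairs in $S$ with displacements $w,w'$ and slacks $s,s'$. Choose any lifts $x,x'\in\mathbb R^d$, and put $y=x+w$ and $y'=x'+w'$. The two crossed pairs have nonnegative slack, and their costs are at most $|x-y'|^2$ and $|x'-y|^2$. Hence

$$2(x-x')\cdot(y-y')\ge-s-s'. \tag{B3}$$

In terms of the midpoints $z=x+w/2\in\mathbb T$, this gives

$$|w-w'|^2\le4\operatorname{dist}(z,z')^2+2(s+s'). \tag{B4}$$

Both inequalities also hold for pairs of sample points and their slacks $s_e$.

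The map $(x,y)\mapsto(z,w)$ preserves volume. For fixed $z$, the displacements with $s\le r^2$ form a set of diameter at most $2r$. By the isodiametric inequality,

$$\mu\otimes\nu\{s\le r^2\}\le\min(1,M^2\omega_dr^d).$$

Integrating gives $\int d\mu\,d\nu/s\le\frac d{d-2}(\omega_dM^2)^{2/d}$, which is (5). ∎

## APPENDIX C: PROOF OF THEOREM 2(a): THE FOREST

From now on, $d\ge3$ and

$$h=N^{-1/d},\qquad \Lambda=N^{1/30},\qquad \eta=\Lambda^2/N.$$

Note that $h\ge\Lambda^{-10}$ and $\eta\le h^2$.

Call a column *isolated* if no other point $y_{l'}$ lies within distance $h/\Lambda$ of its point. The expected number of other columns is $O(N\Lambda^{-3})$. Let $H$ be the graph of the entries that lie in isolated columns and have slack at most $\eta_1=3\Lambda\eta$. Its cycle rank $\operatorname{rk}H$ is the least number of edges whose removal leaves a forest.

*Lemma 1.* $\mathbb E\operatorname{rk}H\lesssim N\Lambda^{-2}$.

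*Proof.* Let $\Pi$ be the orthogonal projection of $\mathbb R^H$ onto the arrays whose line sums all vanish. Then $\operatorname{tr}\Pi=\operatorname{rk}H$.

Fix all the points except $x=x_k$, and let $\Phi(x)$ be the minimum value in the definition of $\Gamma$. For a unit coordinate vector $\mathbf n$, define $u\in\mathbb R^H$ by $u_e=\mathbf n\cdot w_e$ on row $k$ and $u_e=0$ elsewhere.

At the point $x+\epsilon\mathbf n$, use the trial plan $\Gamma+2\epsilon\,\Pi u/(\beta\eta_1^2)$. The new costs in row $k$ are at most $|w_e-\epsilon\mathbf n|^2$. By (A1), a perturbation $D$ with zero line sums increases the original objective by $\frac\beta2\sum_e s_e^2D_e^2+O(\|D\|^3)$. Therefore

$$\Phi(x+\epsilon\mathbf n)\le\Phi(x)-2\epsilon\sum_l\Gamma_{kl}\,\mathbf n\cdot w_{kl}+\epsilon^2\Big[m_k(\Gamma)-\frac{2|\Pi u|^2}{\beta\eta_1^2}\Big]+O(|\epsilon|^3).$$

At fixed $N$, the remainder is uniform in $x$, because $\Gamma_e\gtrsim N^{-2}$. Add the inequalities for $\pm\epsilon$ and integrate over $x\in\mathbb T$. The terms in $\Phi$ cancel by translation invariance. Letting $\epsilon\to0$ gives the sum rule

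$$\int|\Pi u|^2dx\le\frac{\beta\eta_1^2}2\int m_k(\Gamma)\,dx\lesssim N\eta_1^2. \tag{C1}$$

Orient the edges from rows to columns and give them unit resistance. For $e=(k,l)$, the array $(I-\Pi)\mathbf 1_e$ is the unit electrical current from $k$ to $l$. The potential is maximal at $k$, so $\Pi_{ee'}\le0$ for distinct $e,e'$ in row $k$. Also $\sum_{e'\in k}\Pi_{ee'}=0$. Summing over the $d$ coordinate vectors, and using isolation,

$$\sum_{\mathbf n}|\Pi u|^2=\frac12\sum_{e\ne e'\in k}(-\Pi_{ee'})|w_e-w_{e'}|^2\ge\frac{h^2}{2\Lambda^2}\sum_{e\in k}\Pi_{ee}.$$

Since $\mu$ has bounded density, (C1) yields

$$\mathbb E\operatorname{tr}\Pi\lesssim N^2\eta_1^2\Lambda^2h^{-2}=9\Lambda^8h^{-2}\le9N\Lambda^{-2}.\qquad∎$$

*Construction of $F$.* Delete the columns that are not isolated. Delete one endpoint of each of $\operatorname{rk}H$ edges whose removal makes $H$ a forest. Then root each remaining tree, and repeatedly delete a lowest vertex whose subtree has more than $\Lambda$ vertices. The last step deletes at most $2N/\Lambda$ lines.

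W.h.p., $O(N/\Lambda)$ lines have been deleted in all. On the retained lines, the entries with slack at most $\eta_1$ form trees with at most $\Lambda$ vertices each. Let $F$ consist of the entries between retained lines with $s_e\le\eta$.

On each of these trees, choose numbers $\varphi_v$, zero at a root, such that $\varphi_k+\varphi_l=s_{kl}\mathbf 1_F(k,l)$ along every edge. Then $|\varphi_v|\le\Lambda\eta$. The corrected slack $s_{kl}-\varphi_k-\varphi_l$ vanishes on $F$. It is positive on the other tree edges, where it is unchanged. On all other retained entries, it exceeds $\eta_1-2\Lambda\eta>0$.

Let a nonnegative matrix be supported on $F$. Any competitor with the same line sums vanishes on the deleted lines. It is strictly more expensive unless it too is supported on $F$. A matrix on a forest is determined by its line sums, and (a) follows. ∎

By (A3), w.h.p.,

$$\sum_{e\notin F,\ s_e\le\eta}G_e\lesssim\frac{\sqrt{\ln N}}\Lambda. \tag{C2}$$

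## APPENDIX D: PROOF OF THEOREM 2(b,c): LOCATING THE HEAVY ENTRIES

Let $G_F$ be the restriction of $G$ to $F$. We prove (b) and (c) here with $G_F$ in place of $P$. Appendix E shows that $\|G_F-P\|\to0$.

Chernoff's bound, applied to dyadic cubes, shows that w.h.p.

$$\text{every ball of radius }r\ge h\text{ contains }O(Nr^d+\ln N)\text{ sample points}. \tag{D1}$$

For $h\le r\le1$, cover $\mathbb T$ by $O(r^{-d})$ balls of radius $r$. Consider the entries of slack at most $r^2$ whose midpoints lie in one such ball. By (B4), their points $x_k$ are within $O(r)$ of one another, and so are their points $y_l$. Hence

$$\#\{e:s_e\le r^2\}\lesssim r^{-d}(Nr^d+\ln N)^2.$$

Use this with $r=h$ for the slacks in $(\eta,h^2]$, and with $r=2^jh$ for the slacks in $(r^2/4,r^2]$. For fixed $\delta\le1/4$, we get

$$\sum_{\eta<s_e\le\delta}\Gamma_e\lesssim\frac{\ln^2N}{\Lambda^2}+\frac{\ln^2N}{Nh^2}+\delta^{(d-2)/2}\lesssim\sqrt\delta+o(1). \tag{D2}$$

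On $\{s_e>\eta\}$, we have $\Gamma_e\le T/(N\Lambda^2)$. Property 2(ii) therefore transfers (D2) to $G$. The entries of $F$ that are not heavy have total mass at most $2Nt_N\to0$. Together with (B2) and (C2), this proves $\|G^>-G_F\|\to0$.

Next, apply Property 2(ii) to the $2^N$ arrays $\pm\mathbf 1\{s_e>\eta\}$, with one sign for each row. It gives

$$\sum_k\Big|\sum_{l:\,s_{kl}>\eta}(G-\Gamma)_{kl}\Big|\to0.$$

By (D2), the restriction of $\Gamma$ to $\{s_e>\eta\}$ is within $O(\sqrt\delta)+o(1)$, in the norm $\|\cdot\|$, of the matrix $T/[N^2\max(s_e,\delta)]$. By (B1), $N$ times the $k$th row sum of that matrix is

$$\int\frac{T\,d\nu(y)}{\max(s(x_k,y),\delta)}+o(1),$$

uniformly in $k$. As $\delta\to0$, this integral converges in $L^1(\mu)$ to $p-\theta_1$.

The law of large numbers, (A3), (B1), and (C2) now give $\sum_k|m_k(G_F)-\theta_1(x_k)/N|\to0$. The columns are treated in the same way. Every limit point of $G_F$ is thus carried by $\{s=0\}$ and has the marginals of $\sigma$, so it equals $\sigma$. ∎

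## APPENDIX E: PROOF OF THEOREM 2(b,c): FREEZING OF THE CONDENSATE

The forest could contain long paths along which mass moves freely. We exclude this by showing that the first moment of a typical line does not fluctuate.

### 1. A sum rule for the Gibbs measure

Put $\mathbf b_v(G)=\sum_{e\in v}G_ew_e$.

*Lemma 2.* $\mathbb E\langle|\mathbf b_v-\langle\mathbf b_v\rangle|^2\rangle\lesssim N^{-3}\sqrt{\ln N}$.

*Proof.* Let $\Psi(x)=\ln\int_{\mathcal P}\exp(-\beta U)\,dG$, viewed as a function of $x=x_k$. The bound on the displaced costs used in Lemma 1 gives

$$\Psi(x+\epsilon\mathbf n)-\Psi(x)\ge\ln\big\langle\exp[2\beta\epsilon\,\mathbf n\cdot\mathbf b_k-\beta\epsilon^2m_k]\big\rangle.$$

Add the inequalities for $\pm\epsilon$, integrate over $x$, and let $\epsilon\to0$. We find

$$\int\operatorname{Var}_{\rm Gibbs}(\mathbf n\cdot\mathbf b_k)\,dx\le\frac1{2\beta}\int\langle m_k\rangle\,dx.$$

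The claim follows from (A3) and the bound on the density of $\mu$. Columns are symmetric. ∎

### 2. Most lines are narrow

*Lemma 3.* On the event (D1), all but $O(N/\ln N)$ lines $v$ satisfy

$$|w_e-w_{e'}|\lesssim\ln^3N\,\max(h,\sqrt{s_e},\sqrt{s_{e'}})\qquad\text{for all }e,e'\in v.$$

We call these lines *narrow*.

*Proof.* Fix $r=2^jh\le1$. Let $\mathcal K_k$ be the convex hull of $\{w_{kl}:s_{kl}\le r^2\}$. Inequality (B3) is affine in $(w,w')$, so it extends to $\mathcal K_k\times\mathcal K_{k'}$ with right side $-2r^2$. For $z=x_k+w/2$ and $z'=x_{k'}+w'/2$, with any lifts, it reads

$$|x_k-x_{k'}|^2\le2(x_k-x_{k'})\cdot(z-z')+r^2.$$

Thus $\operatorname{dist}(z,z')\le2r$ implies $\operatorname{dist}(x_k,x_{k'})\le5r$. By (D1), the $r$-neighborhoods of the sets $x_k+\mathcal K_k/2$ cover each point of $\mathbb T$ at most $O(Nr^d\ln N)$ times.

If $\operatorname{diam}\mathcal K_k\ge r\ln^3N$, the corresponding neighborhood has volume $\gtrsim r^d\ln^3N$. So there are $O(N/\ln^2N)$ such rows. Sum over the $O(\ln N)$ values of $r$. Larger scales are trivial, and columns are symmetric. ∎

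### 3. Two conservation laws on the forest

Let $G,G'$ be independent Gibbs samples for the same points, and put $D=G-G'$. For each narrow line $v$ that meets $F$, choose $e_v\in F\cap v$. Put $u_e=(w_e-w_{e_v})/h$ for $e\in v$, and define

$$\Delta_v=\Big|\sum_{e\in F\cap v}D_e\Big|+\Big|\sum_{e\in F\cap v}D_eu_e\Big|.$$

We claim that w.h.p.

$$\sum_v\Delta_v\le\Lambda^{-1/2}. \tag{E1}$$

Each sum over $F\cap v$ is the sum over the whole line minus two corrections. We bound the three resulting totals.

*Whole lines.* Their total is $O(h^{-1})\sum_v(|\mathbf b_v(D)|+|m_v(D)|)$. By Lemma 2 and (A3), this is at most $\Lambda^{-4}$ w.h.p.

*Entries with $s_e>\eta$.* Narrowness gives

$$(1+|u_e|^2)\Gamma_e\lesssim\frac{\ln^6N\,\max(1,s_e/h^2)}{N^2s_e}\le\frac{\ln^6N}{N\Lambda^2}.$$

Apply Property 2(ii) to $G$ and to $G'$, with $\delta=\Lambda^{-1}\ln^4N$. Use the arrays equal to $\pm1$, or to $\pm$ a coordinate of $u_e$, on these entries, with one sign per line. Treat rows and columns separately. There are $\exp[O(N)]$ arrays, and $\delta^2/\gamma\gtrsim N\ln^2N$. The total is therefore $O(\Lambda^{-1}\ln^4N)$ w.h.p.

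*Entries outside $F$ with $s_e\le\eta$.* Here $|u_e|\lesssim\ln^3N$, so (C2) bounds the total by $O(\Lambda^{-1}\ln^4N)$.

This proves (E1).

### 4. The conservation laws force $D$ to vanish on $F$

Call a line that meets $F$ *good* if the following four conditions hold:

- it is narrow;
- it has at most $\ln N$ entries in $F$;
- the vectors $u_e$ of these entries are at least $1/\ln N$ apart;
- $\Delta_v\le\Lambda^{-1/4}/N$.

W.h.p., only $o(N)$ lines that meet $F$ fail to be good. For the first, second, and fourth conditions, this follows from Lemma 3, from $|F|<2N$, and from (E1). A failure of the third gives two points of one sample within distance $h/\ln N$. There are $o(N)$ such pairs, and each has at most one common neighbor in a forest.

Fix $\epsilon>0$, and put

$$a_j=\frac{\epsilon}{N\ln^{6j}N},\qquad F_j=\{e\in F:|D_e|\ge a_j\}.$$

For fixed $j$ and large $N$, *a good line that meets $F_j$ has at least three entries in $F_{j+1}$.* To see this, let $e\in F_j\cap v$. If $e$ is the only entry of $F_{j+1}$ in $v$, then

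$$|D_e|\le\Delta_v+a_{j+1}\ln N<a_j,$$

a contradiction. If there is exactly one other entry $e'$, subtract $u_{e'}$ times the first sum in $\Delta_v$ from the second. This gives

$$\frac{|D_e|}{\ln N}\le|D_e|\,|u_e-u_{e'}|\lesssim\ln^3N\,(\Delta_v+a_{j+1}\ln N).$$

Hence $|D_e|=o(a_j)$, again a contradiction.

Let $n_j$ be the number of lines that meet $F_j$. A forest has at least as many leaves as vertices of degree at least three. So, w.h.p., $n_{j+1}\ge2(n_j-\epsilon N)$ for any fixed number of steps. It follows that

$$2N\ge n_j\ge2^j(n_0-2\epsilon N).$$

Choosing $2^j\ge2/\epsilon$ gives $n_0\le3\epsilon N$. By Property 1 and (A3), these $n_0$ lines carry mass $O(\epsilon)+o(1)$ under $G+G'$. The entries of $F\setminus F_0$ contribute at most $2Na_0=2\epsilon$ to $\|G_F-G'_F\|$.

Thus $\|G_F-G'_F\|\to0$. This quantity is at most 2, so its expectation tends to zero as well. Averaging over $G'$ gives $\|G_F-P\|\to0$, which completes the proof of Theorem 2. ∎

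## APPENDIX F: PROOF OF THEOREM 3: THE COST OF THE CONDENSATE

*Part (a).* Take $s=c+\kappa$, and let $\sigma$ be the uniform measure on the diagonal with mass $\max(0,1-T/T_c)$. This solves the equations of Theorem 1, with $p=q=1$. The penalty in (1) tends to zero, by (B1) and Property 2(i). Hence $U(G)\to\int c\,d\pi=T-\kappa$.

From now on, $T<T_c$. Let $\mathcal W$ be the quadratic Wasserstein distance. We use the known bound

$$\mathbb E\,\mathcal W^2(\mu_N,\mu)\lesssim h^2 \tag{F1}$$

for uniform points and $d\ge3$ [16]. It implies $\mathbb EW_N\lesssim h^2$. Conversely, a given $x_k$ has some $y_l$ within distance $\epsilon h$ with probability at most $\omega_d\epsilon^d$. So $h^2/W_N$ is bounded in probability, and errors $o(h^2)$ are $o(W_N)$.

*An energy bound.* Let $\psi(t)=t-1-\ln t$, and define on $\mathcal P$

$$\mathcal J(R)=U(R)-\beta^{-1}\sum_e[1+\ln(\beta C_eR_e)].$$

This is minimized by $\Gamma$. For a balanced plan, it equals $\beta^{-1}\sum_e\psi(\beta C_eR_e)$.

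By (A1) and (A2),

$$\int_{\mathcal P}\exp(-\beta U)\,dG\ge\exp[-\beta U(\Gamma)+N^2-O(N\ln N)]\prod_e\Gamma_e.$$

In the next integral, we drop the penalty and the costs on $\mathcal B$. We integrate the free entries of $F$ over $[0,1]$, and the other free entries over $[0,\infty)$. This gives

$$\int_{\mathcal P}\exp(-\beta U+\beta C\cdot G_F)\,dG\le\prod_{e\notin F\cup\mathcal B}\frac1{\beta C_e}\le\exp[O(N\ln N)]\prod_e\frac1{\beta C_e}.$$

Divide the two estimates and apply Jensen's inequality:

$$C\cdot P\le\mathcal J(\Gamma)+O(\ln N/N). \tag{F2}$$

*A trial plan.* Put $r=h^{5/6}$ and $K_{kl}=T/\max(C_{kl},r^2)$. The mean $\bar K=\mathbb EK_{kl}$ increases to $1-\theta$. Let $\alpha_k$, $\alpha'_l$, and $\bar\alpha$ be the deviations from $\bar K$ of the row, column, and overall averages of $K$.

We have $\mathbb EK_{kl}^2\lesssim1/r$. Each of these deviations therefore has mean square $O(1/(Nr))=o(h^2)$. By Bernstein's inequality and $Nr^2\ge N^{4/9}$, they tend to zero uniformly.

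The matrix $K'_{kl}=K_{kl}-\alpha_k-\alpha'_l+\bar\alpha$ has all its line averages equal to $\bar K$. Since $K_e\ge4T/d$, we have $K'_e/K_e\ge1/2$ for all $e$, w.h.p. If $R^*$ is an optimal assignment, then

$$R=K'/N^2+(1-\bar K)R^*$$

is a balanced plan. We use $\psi(t+t')\le\psi(t)+t'$ for $t'\ge0$, and $\psi(ut)\le(t-1)^2-\ln u$ for $0<u\le1$ and $t\ge1/2$. They give

$$\mathcal J(R)\le(1-\bar K)W_N+\frac T{N^2}\sum_e\Big[\Big(\frac{K'_e}{K_e}-1\Big)^2+\ln_+\frac{r^2}{C_e}\Big].$$

The average of the first term in brackets is $o(h^2)$. The second term has mean $O(r^d)=o(h^2)$. With (F2), we obtain

$$C\cdot P\le\theta W_N+o(h^2). \tag{F3}$$

*Parts (b) and (c).* A *subplan* is a nonnegative matrix whose line sums are at most $1/N$. We need the following lemma, which is proved in Appendix G.

*Lemma 4.* For uniform points and $d\ge3$, let $R$ be random subplans with $\|R\|=1-o(1)$ and $C\cdot R\le W_N+o(h^2)$. Then $C\cdot R=W_N+o(h^2)$. Moreover, there are balanced plans $R'$ with $\|R'-R\|=o(1)$ and $C\cdot R'=W_N+o(h^2)$.

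Start from the entrywise minimum $\theta^{-1}\min(P,G^>)$. Scale down the rows, and then the columns, whose sums exceed $1/N$. By Theorem 2, the result is a subplan $R$ of mass $1-o(1)$, supported on heavy entries. By (F3), Lemma 4 applies. Since $C\cdot P\ge\theta\,C\cdot R$, it gives (b).

By Birkhoff's theorem, $R'$ is an average of assignments. Their excess costs over $W_N$ are nonnegative and have average $o(h^2)$. Their fractions of pairs outside the support of $R$ have average at most $\|R'-R\|=o(1)$. One of these assignments therefore satisfies (c). ∎

## APPENDIX G: PROOF OF LEMMA 4: COMPLETING A NEARLY PERFECT MATCHING

Related results compare matching costs under different boundary conditions [17,18]. We need a completion that stays close to the given subplan, and we prove it directly.

### 1. Reduction

Let $E_n$ be the optimal assignment cost for the truncated cost $\min(c,nh^2)$. Moving one point changes it by at most $nh^2/N$. McDiarmid's inequality gives

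$$\Pr(|E_n-\mathbb EE_n|>th^2)\le2\exp(-t^2N/n^2). \tag{G1}$$

It suffices to work along a subsequence on which $\mathbb EE_n/h^2\to\zeta_n$ for every integer $n$. By (F1), $\zeta_n$ increases to a finite limit $\zeta$.

Any subplan can be completed to a balanced plan, so

$$E_n\le C\cdot R+nh^2(1-\|R\|). \tag{G2}$$

Subplans of mass $1-o(1)$ therefore cost at least $(\zeta-o(1))h^2$. We will prove:

(∗) If $R$ is a subplan with $\|R\|=1-o(1)$ and $C\cdot R\le(\zeta+o(1))h^2$, there is a balanced plan $R'$ with $\|R'-R\|=o(1)$ and $C\cdot R'\le(\zeta+o(1))h^2$.

This implies the lemma. Indeed, let $n\to\infty$ slowly, and remove the pairs of cost above $nh^2$ from the assignment that attains $E_n$. Applying (∗) to this subplan shows that $W_N=(\zeta+o(1))h^2$. The subplans in the lemma then satisfy the hypothesis of (∗).

### 2. Removing long pairs

Fix $\delta\in(0,1)$, and choose $n$ with $\zeta_n>\zeta-\delta$. Let $J$ be a large integer. We write $o_J$ for terms that vanish in probability as $N\to\infty$ and then $J\to\infty$.

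We have $\sum_j4^jR\{|w_e|>2^jh\}\le\frac43C\cdot R/h^2$. So for some $K=2^j$ with $J\le j<2J$, the entries longer than $Kh$ have mass $O(1/(JK^2))$. Remove them, and keep the name $R$. The missing mass is now

$$\varepsilon=1-\|R\|\lesssim1/(JK^2)+o(1).$$

Choose $\ell$ within a factor of 2 of $J^{1/4}Kh$, with $1/\ell$ an integer, and put $L=\ell/h$. Then $\varepsilon\ell^2/h^2=o_J$ and $Kh/\ell=o_J$. The expectation bounds below remain $o_J$ when summed over the $J$ possible values of $K$, so the randomness of $K$ causes no difficulty.

### 3. The local drift is small

Partition $\mathbb T$ into cubes $B$ of side $\ell$, with an arbitrary offset. For $t\in[0,1]$, let $m_B$ be the mass of the entries with $x_k+tw_e\in B$, and let $\xi_B$ be their mean displacement. Round $\xi_B$ toward zero to a point $\xi'_B$ of the grid $(h/J)\mathbb Z^d$. Translate the points $x_k\in B$ by $\xi'_B$, cyclically within $B$.

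For any *fixed* array $\xi'$, this operation preserves the law of the sample. The logarithm of the number of possible arrays is $O(NL^{-d}\ln(KJ))$. By (G1), the largest deviation of $E_n/h^2$ from its mean, over all arrays, has expectation $O(n\sqrt{L^{-d}\ln(KJ)})=o_J$. The same holds after averaging over the offset.

An entry whose point $x_k$ is farther than $Kh$ from the faces of its cube has new cost at most $|w_e-\xi'_B|^2$. Discard the other entries, whose mass averages to $O(Kh/\ell)$ over the offset. Apply (G2) to the translated points, and average over the offset:

$$(\zeta_n-o_J)h^2\le C\cdot R-\operatorname{avg}\sum_Bm_B|\xi_B|^2+o_Jh^2.$$

Hence $\operatorname{avg}\sum_Bm_B|\xi_B|^2\le(\delta+o_J)h^2$, uniformly in $t$.

Let $\chi$ be the uniform density on a centered cube of side $\ell$, and put $\mathbf j_t=\sum_eR_ew_e\delta_{x_k+tw_e}$. Then

$$\|\mathbf j_t*\chi\|_{L^2}^2=\operatorname{avg}\sum_B\frac{m_B^2|\xi_B|^2}{|B|}.$$

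Cubes with $m_B\le4|B|$ contribute at most $(4\delta+o_J)h^2$. For the others, let $B^+$ be the $Kh$-neighborhood of $B$, so that $|B^+|\le2|B|$ for large $J$. Then $m_B\le\mu_N(B^+)\le2(\mu_N(B^+)-|B^+|)$. These cubes contribute at most

$$4K^2h^2\operatorname{avg}\sum_B\frac{(\mu_N(B^+)-|B^+|)^2}{|B|},$$

which has expectation $O(h^2K^2L^{-d})=o_Jh^2$. With $\mathbf j=\int_0^1\mathbf j_t\,dt$, we conclude that

$$\|\mathbf j*\chi\|_{L^2}^2\le(4\delta+o_J)h^2. \tag{G3}$$

### 4. Repairing the marginals

Let $a,a'$ be the parts of $\mu_N,\nu_N$ that $R$ leaves unused. Each has mass $\varepsilon$, and

$$a-a'=\mu_N-\nu_N-\operatorname{div}\mathbf j.$$

Put $\lambda=\sqrt\delta$. Define $R'$ as $(1-\lambda)R$ plus an optimal plan between $\lambda\mu_N+(1-\lambda)a$ and $\lambda\nu_N+(1-\lambda)a'$. This plan is balanced, and it is within $2\lambda+o_J$ of the original subplan.

To bound the added cost, pass through the densities

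$$\rho=\lambda+(1-\lambda)a*\chi,\qquad \rho'=\lambda+(1-\lambda)a'*\chi.$$

The first step costs at most $\lambda\mathcal W^2(\mu_N,\mu)+d\varepsilon\ell^2$, and the last step is similar. Since $\rho,\rho'\ge\lambda$, linear interpolation in the Benamou–Brenier formula [19] gives

$$\mathcal W^2(\rho,\rho')\le\frac{\|\rho-\rho'\|_{\dot H^{-1}}^2}\lambda\le\frac2\lambda\Big(\|(\mu_N-\nu_N)*\chi\|_{\dot H^{-1}}^2+\|\mathbf j*\chi\|_{L^2}^2\Big).$$

The first term in parentheses has expectation

$$\frac2N\sum_{i\in\mathbb Z^d\setminus\{0\}}\frac{|\hat\chi(i)|^2}{4\pi^2|i|^2}\lesssim\frac{\ell^{2-d}}N=h^2L^{2-d}=o_Jh^2.$$

Here we split the sum at $|i|=1/\ell$ and used Parseval's identity for the high frequencies.

By (F1), (G3), and the triangle inequality, the added cost divided by $h^2$ is $O(\sqrt\delta)+o_J$ in probability. Letting $J\to\infty$ and $\delta\to0$ slowly proves (∗). ∎

## APPENDIX H: PROOF OF PROPERTY 3: THE SADDLE POINT PLAN

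The function $\phi$ is positive and decreasing. The comparison of rows and columns in Appendix A therefore gives $m_v(G^{\rm MF})\lesssim1/N$.

Write $G^{\rm MF}_e=\phi(\beta\tilde s_e)$. Since $t\phi(t)\to1$ as $t\to\infty$, we have $\beta\tilde s_e\gtrsim N$. Also $|1/\phi(t)-t|\lesssim t^2\exp(-t)$ for large $t$. Hence $|\beta\tilde s_e-1/G_e^{\rm MF}|\le\epsilon_N$, with $\epsilon_N$ exponentially small in $N$.

By (3) and (7),

$$0\le2\beta Q(\Gamma-G^{\rm MF})=\beta(s-\tilde s)\cdot(\Gamma-G^{\rm MF})\le-\sum_e\frac{(\Gamma_e-G_e^{\rm MF})^2}{\Gamma_eG_e^{\rm MF}}+2\epsilon_N.$$

All entries are at most 1, so $\|\Gamma-G^{\rm MF}\|\le N\sqrt{2\epsilon_N}$.

Appendixes B–D use the Gibbs measure only through Property 2, applied to bounded arrays. The estimates they need thus hold for $G^{\rm MF}$. The bound just proved replaces Appendix E. Finally, (F2) holds for the restriction of $\Gamma$ to $F$, because $\psi\ge0$, $|F|<2N$, and $t\le\psi(t)+O(\ln N)$ for $t\lesssim N^2$. The remaining arguments are unchanged. ∎

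---

[1] P. Koehl, M. Delarue, and H. Orland, Phys. Rev. Lett. **123**, 040603 (2019); Phys. Rev. E **100**, 013310 (2019).

[2] P. Koehl, M. Delarue, and H. Orland, Phys. Rev. E **103**, 012113 (2021).

[3] P. Koehl and H. Orland, Phys. Rev. E **103**, 042101 (2021).

[4] L. Buffa, D. Mazzilli, R. Piombo, F. Saracco, G. Cimini, and A. Patelli, Commun. Phys. (2025), doi:10.1038/s42005-025-02468-5.

[5] R. Piombo, L. Buffa, D. Mazzilli, and A. Patelli, arXiv:2602.04308.

[6] D. Terjék and D. González-Sánchez, in *Proceedings of AISTATS 2022*, PMLR **151**; arXiv:2105.14337.

[7] A. Barvinok and J. A. Hartigan, Adv. Appl. Math. **45**, 252 (2010); A. Barvinok and M. Rudelson, arXiv:2112.06322.

[8] H. Lyu and S. Mukherjee, arXiv:2407.14942.

[9] S. Dittmer, H. Lyu, and I. Pak, arXiv:1903.08743.

[10] T. H. Berlin and M. Kac, Phys. Rev. **86**, 821 (1952).

[11] G. Carlier, P. Pegon, and L. Tamanini, Calc. Var. Partial Differ. Equ. **62**, 116 (2023).

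[12] U. Schulz, J. Villain, E. Brézin, and H. Orland, J. Stat. Phys. **51**, 1 (1988).

[13] D. J. Aldous, Random Struct. Algorithms **18**, 381 (2001).

[14] M. Fradelizi, Arch. Math. **69**, 515 (1997).

[15] R. J. McCann, Geom. Funct. Anal. **11**, 589 (2001).

[16] M. Talagrand, Ann. Appl. Probab. **2**, 846 (1992); M. Goldman and D. Trevisan, arXiv:2009.04128.

[17] M. Huesmann and A. Wachtel, arXiv:2611.17066.

[18] Y. Xu, arXiv:2610.40509.

[19] J.-D. Benamou and Y. Brenier, Numer. Math. **84**, 375 (2000).
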